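\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Worst-Case Curvature Limit of Exponential Barrier Voltage Control under Entrywise Model Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how steep the barriers of the online exponential barrier method can be when the model is inaccurate and several buses carry barriers with fixed weights. We consider overvoltage control with a diagonal quadratic cost, bounded nonpositive actions, and positive sensitivities that are known entrywise up to a factor $\kappa$. The decisive quantity is the gain, which is the barrier curvature times the voltage reduction at equilibrium. Its worst-case limit is exactly $((\kappa+1)/(\kappa-1))^2$. For every larger gain, we construct a linearized radial feeder on which the weights are the optimal multipliers and the optimum is the only equilibrium. Yet, for all small step-sizes, almost every trajectory fails to converge and violates the voltage limit infinitely often. For every smaller gain, we prove global exponential convergence on all networks, under a conservative step-size bound that is independent of the network size. The convergence result also covers nonlinear voltage maps whose Jacobians obey the same error bound.
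\end{abstract}

\begin{IEEEkeywords}
Barrier Method, Feedback Optimization, Fundamental Limits, Voltage Control
\end{IEEEkeywords}

\section{Introduction}
\label{Sec:intro}

Inverters can remove overvoltages quickly, but the feeder models used to dispatch them are often wrong. Online optimization eases this difficulty by feeding measured voltages into the iteration \cite{dallanese}, and it tolerates crude models in experiments \cite{ortmann}. The model is still needed to decide which inverter should answer which voltage.

Zhang and Zhang \cite{zhang} proposed an online method in which each voltage limit is enforced by an exponential barrier with a weight $\alpha_i$ and a curvature $\beta_i$. For an exact model, they recover the optimum by placing a barrier on every active constraint. For an inaccurate model, they keep a single barrier at the bus with the highest voltage, and establish local exponential convergence and safety whenever the iteration converges. Global convergence is left open. None of these results restricts the curvature, and steep barriers are attractive because they make the final voltages insensitive to the weights. One might therefore hope for a combined result, with several barriers, an inaccurate model, and global convergence at any curvature.

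The closest general theory is due to Colombino, Simpson-Porco and Bernstein \cite{colombino}. They prove global convergence when the inexact gradient is Lipschitz and strongly monotone in a weighted inner product, and they test this property by matrix inequalities. Monotonicity is also the tool of \cite{wang}, where off-diagonal sensitivities are discarded. These conditions are only sufficient, so they do not locate the point of failure. Other methods learn the model while controlling the grid \cite{picallo,yeh,dong}, which leaves open what a fixed estimate can achieve.

In this work, we show that the combined result is false, and we find how much of it survives. We assume a diagonal quadratic cost, bounded nonpositive actions, fixed weights, and positive sensitivities known entrywise up to a factor $\kappa>1$. Let
\begin{align}
\tau=\frac{\kappa-1}{\kappa+1}.
\end{align}
The \emph{gain} is the largest product, over the buses with a barrier, of $\beta_i$ and the voltage reduction at equilibrium. For every gain above $1/\tau^2$, we build a linearized radial feeder on which two perfectly weighted barriers oscillate and keep violating the limit, however small the step-size. For every gain below $1/\tau^2$, we prove global exponential convergence with small step-sizes, for any network, weights and capacities. In the worst case, monotonicity on the action set can certify only gains that are logarithmic in $1/\tau$.

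Several ideas come from other fields. Bounds on the elasticity of a price function give network-independent local stability in congestion control \cite{vinnicombe}, and our gain is such an elasticity. The number $\tau$ has the form of Birkhoff's contraction coefficient \cite{birkhoff}. It is also the axis ratio of the spectral ellipse for Markov generators that was conjectured in \cite{uhl} and proved in \cite{kolchinsky}. That theorem can be used to derive the linearized form of our sufficient condition, for equal costs and no saturation. Comparison with a M\"obius map is a known way to pass from local to global stability in scalar population models \cite{cull,liz}. We carry it over to networks through a Lyapunov function whose exponent is matched to $\kappa$. Our proofs do not rely on these results.

Section \ref{Sec:problem} states the model and the assumptions, and Section \ref{Sec:alg} describes the iteration. Section \ref{Sec:theory} proves the two sides of the limit and derives a tuning rule. Section \ref{Sec:num} evaluates the limit, and Section \ref{Sec:conclu} concludes.

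\section{Modeling and problem formulation}
\label{Sec:problem}

\subsection{Modeling of distribution systems}

Let $N=\{1,\dots,n\}$ be the non-slack buses of a radial feeder rooted at bus $0$. Write $\mb{x}\in\R^n$ for the voltage deviations and $\mb{u}=(\mb{u}^p,\mb{u}^q)$ for the active and reactive power adjustments. The linearized model is
\begin{align}
\mb{x}(\mb{u})=\mb{B}\mb{u}+\mb{e},\qquad \mb{B}=[\mb{R}\ \ \mb{X}].
\label{linear}
\end{align}
Here $R_{ij}$ and $X_{ij}$ are the total resistance and reactance of the lines shared by the paths from the root to $i$ and to $j$ \cite{farivar}. Since $\mb{R}$ is invertible, every vector $\mb{e}$ of uncontrolled voltages is produced by some exogenous injections.

As in Theorems 3 and 4 of \cite{zhang}, the actions are nonpositive and range over a box $\mathcal{U}=[\underline{\mb{u}},\mb{0}]$. We delete the coordinates with zero capacity and their columns in $\mb{B}$, so that all $\underline{u}_j<0$. Inequalities, absolute values, exponentials and logarithms of arrays are entrywise.

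Our counterexamples use \eqref{linear}. Our guarantees allow any continuously differentiable map $\mb{x}:\mathcal{U}\to\R^n$, with $\mb{e}=\mb{x}(\mb{0})$ and Jacobian $\mb{B}(\mb{u})$.

\subsection{Optimal voltage control}

The overvoltage problem is
\begin{align}
\underset{\mb{u}\in\mathcal{U}}{\text{minimize}}\ \ c(\mb{u})
\quad\text{subject to}\quad \mb{x}(\mb{u})\le\bar{\mb{x}}.
\label{opt}
\end{align}
The controller measures $\mb{x}$ and holds a constant estimate $\hat{\mb{B}}$. The $i$-th rows of $\mb{B}(\mb{u})$ and $\hat{\mb{B}}$ are $\mb{b}_i(\mb{u})^T$ and $\hat{\mb{b}}_i^T$.

\noindent\textbf{Assumption 1}: $c(\mb{u})=\frac12\mb{u}^T\mb{Q}\mb{u}$, where $\mb{Q}$ is diagonal with entries $Q_j>0$. The extreme entries are $Q_{\min}$ and $Q_{\max}$.

\noindent\textbf{Assumption 2}: The entries of $\hat{\mb{B}}$ are positive, and $\hat{\mb{B}}/\kappa\le\mb{B}(\mb{u})\le\kappa\hat{\mb{B}}$ for all $\mb{u}\in\mathcal{U}$.

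Assumption 2 does not distinguish among errors caused by line impedances, by topology and by linearization.

\section{Algorithm}
\label{Sec:alg}

Fix weights $\alpha_i\ge0$, not all zero, and curvatures $\beta_i>0$. The update direction of \cite{zhang} is
\begin{align}
F(\mb{u})=\mb{Q}\mb{u}+\hat{\mb{B}}^T\lambda(\mb{u}),\quad
\lambda_i(\mb{u})=\alpha_i\ee^{\beta_i(x_i(\mb{u})-\bar x_i)}.
\end{align}
Algorithm \ref{alg} follows this direction, with inverter saturation modeled by the projection $\Pi_{\mathcal{U}}$.

\begin{algorithm}
\caption{Exponential Barrier Feedback with Fixed Weights}
\begin{algorithmic}
\STATE \textbf{Input}: $\bar{\mb{x}}$, $\mb{Q}$, $\hat{\mb{B}}$, $\alpha$, $\beta$, step-size $\eta>0$, action $\mb{u}(0)\in\mathcal{U}$
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{(s1)} Apply $\mb{u}(k)$ and measure the voltages
\STATE \textbf{(s2)} Set $\mb{u}(k+1)=\Pi_{\mathcal{U}}\big(\mb{u}(k)-\eta F(\mb{u}(k))\big)$
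\ENDFOR
\end{algorithmic}
\label{alg}
\end{algorithm}

The implementation in \cite{zhang} keeps one weight positive at a time and moves it to the bus with the highest voltage. An unsaturated resting point of a single barrier at bus $i$ is a multiple of $\mb{Q}^{-1}\hat{\mb{b}}_i$. Once two constraints are active, the optimum generally does not have this form, even for an exact model. We therefore allow any number of positive weights, as in Theorem 1 of \cite{zhang}.

\noindent\textbf{Definition 1:} An \emph{equilibrium} is a fixed point $\mb{u}^*$ of step (s2). Its \emph{gain} is
\begin{align}
G(\mb{u}^*)=\max_{i:\,\alpha_i>0}\ \max_{\mb{u}\in\mathcal{U}}\ \beta_i\,\mb{b}_i(\mb{u})^T|\mb{u}^*|.
\end{align}
Under \eqref{linear}, this equals $\max_{i:\alpha_i>0}\beta_i(e_i-x_i(\mb{u}^*))$.

Equilibria exist by Brouwer's theorem. Since $F_j(\mb{u})>0$ whenever $u_j=0$, they are the points of $\mathcal{U}$ that satisfy
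\begin{align}
|u_j^*|=\min\big\{|\underline{u}_j|,\ (\hat{\mb{B}}^T\lambda(\mb{u}^*))_j/Q_j\big\}\quad\text{for all }j.
\label{equil}
\end{align}
Thus they do not depend on $\eta$, and their entries are strictly negative.

\section{Curvature limit and safety guarantee}
\label{Sec:theory}

We first construct feeders on which the method fails above the limit. We then prove global convergence below it, and finally choose parameters that make the limit point safe.

Both constructions use the matrices
\begin{align*}
\mb{P}=\frac12\begin{bmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{bmatrix},\quad
\hat{\mb{P}}=\frac12\begin{bmatrix}1-\tau&1+\tau\\1+\tau&1-\tau\end{bmatrix}.
\end{align*}
Their entries have ratios $\kappa^{\pm1}$, because $\kappa=(1+\tau)/(1-\tau)$. Both fix $\mb{1}=(1,1)^T$. They multiply $(1,-1)^T$ by $\tau$ and $-\tau$, respectively.

\begin{theorem}
(Oscillation above the limit) Let $\kappa>1$, $g>1/\tau^2$ and $\beta>0$. There is a radial feeder \eqref{linear} with a common voltage limit, a cost satisfying Assumption 1, and an estimate satisfying Assumption 2 that is obtained by permuting buses, such that \eqref{opt} has two active constraints at its optimum $\mb{u}^*$ and the following holds. If $\alpha$ is the vector of optimal multipliers and all $\beta_i=\beta$, then:

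(a) $\mb{u}^*$ is the only equilibrium, and $G(\mb{u}^*)=g$.

(b) $\mb{u}^*$ is unstable for every $\eta>0$.

(c) For every $\eta\in(0,1/Q_{\max})$ and every $\mb{u}(0)\in\mathcal{U}$ outside a fixed subspace of codimension two, Algorithm \ref{alg} does not converge, and it violates the voltage limit at infinitely many steps.
\label{Thm:osc}
\end{theorem}

\begin{proof}
The feeder combines fast inverters whose positions are wrong in the model with slow inverters whose positions are right. Put $\theta=g\tau^2>1$, $d=g/\beta$ and $\mu=2(\theta-1)/(3\theta)\in(0,1)$. Then
\begin{align}
(1-\mu)\theta=1+\tfrac{\theta-1}{3},\qquad (1-2\mu)\theta=1-\tfrac{\theta-1}{3}.
\label{mu}
\end{align}
Let $c_q=1/\mu$ and $c_p=m/(1-\mu)$, where the integer $m$ is so large that
\begin{align}
c_p\ge c_q,\qquad c_p(\theta-1)>3(c_q+\theta).
\label{m}
\end{align}

\emph{The feeder.} On each line the resistance equals the reactance. Their value is $d(1-\tau)/2$ on line $(0,3)$ and $d\tau$ on lines $(3,1)$ and $(3,2)$. A group of $m$ leaves is attached to bus 1 and another to bus 2, all by identical lines. Each leaf curtails active power with $Q_j=c_p$. Buses 1 and 2 absorb reactive power with $Q_j=c_q$. There are no other actions, and $|\underline{u}_j|=\ee^g/Q_j$. We take $e_1=e_2=\bar x+d$, and $e_i<\bar x$ at the other buses, whose constraints are then never active.

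The estimate describes the same feeder with the two groups of leaves exchanged. This alters only the entries between a leaf and bus 1 or 2, where it interchanges $d(1+\tau)/2$ and $d(1-\tau)/2$. Hence Assumption 2 holds.

Let $u_j^*=-1/Q_j$ and $\alpha_1=\alpha_2=1/d$, with all other weights zero. Since $m/c_p+1/c_q=1$, buses 1 and 2 are exactly at the limit at $\mb{u}^*$. Since $B_{1j}+B_{2j}=d$ for all $j$, we have $\mb{Q}\mb{u}^*+\mb{B}^T\alpha=\mb{0}$. So $\mb{u}^*$ solves \eqref{opt} with multipliers $\alpha$.

Let $\mb{v}^p\in\R^2$ hold the total curtailments of the two groups, and let $\mb{v}^q\in\R^2$ hold the two reactive absorptions. With $\ell=d(\lambda_1,\lambda_2)^T$, the update before projection gives
\begin{subequations}
\label{dyn}
\begin{align}
\ell&=\exp\big(g\mb{1}-g\mb{P}(\mb{v}^p+\mb{v}^q)\big),\\
\mb{v}^p(k+1)&=(1-\eta c_p)\mb{v}^p(k)+\eta m\hat{\mb{P}}\ell(k),\\
\mb{v}^q(k+1)&=(1-\eta c_q)\mb{v}^q(k)+\eta\mb{P}\ell(k).
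\end{align}
\end{subequations}
Each $(\hat{\mb{B}}^T\lambda)_j$ is a convex combination of $\ell_1,\ell_2\in(0,\ee^g]$. Therefore the minimum in \eqref{equil} equals its second argument. For the same reason, when $\eta<1/Q_{\max}=1/c_p$ the projection never acts, and
\begin{align}
|u_j(k+1)|=(1-\eta Q_j)|u_j(k)|+\eta(\hat{\mb{B}}^T\lambda(\mb{u}(k)))_j.
\label{coord}
\end{align}

\emph{Part (a).} At an equilibrium, $\mb{v}^p=(1-\mu)\hat{\mb{P}}\ell$ and $\mb{v}^q=\mu\mb{P}\ell$. Write $\ell_{1,2}=L(1\pm\tanh s)$ with $L>0$. Taking the half-difference and the mean of the two entries of $\log\ell$, we obtain
\begin{align*}
s&=(1-2\mu)\theta L\tanh s,\\
\log\cosh s&=\log L+g(L-1).
\end{align*}
Suppose $s\ne0$. Since $(1-2\mu)\theta<1$, the first equation forces $L\ge s\coth s>1$. Since $g>1$, the second then gives
\begin{align*}
H(s):=\log\frac{\sinh s}{s}\ \ge\ s\coth s-1=sH'(s).
\end{align*}
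But $H(0)=0$ and $H''(s)=s^{-2}-\sinh^{-2}s>0$, so $H(s)<sH'(s)$. Thus $s=0$, and the second equation yields $L=1$. By \eqref{equil}, the equilibrium is $\mb{u}^*$. Its gain is $\beta d=g$.

\emph{Part (b).} Let $\delta=(v^p_1-v^p_2,\ v^q_1-v^q_2)^T$. By the mean value theorem, $\tau(\ell_1-\ell_2)=-\vartheta(\delta_1+\delta_2)$ for some $\vartheta$ between $\theta\ell_1$ and $\theta\ell_2$. Hence \eqref{dyn} implies $\delta(k+1)=(\mb{I}-\eta\mb{J}(\vartheta_k))\delta(k)$, where
\begin{align}
\mb{J}(\vartheta)=\begin{bmatrix}c_p-m\vartheta&-m\vartheta\\ \vartheta&c_q+\vartheta\end{bmatrix}.
\end{align}
At $\mb{u}^*$ we have $\vartheta=\theta$. By \eqref{mu} and \eqref{m},
\begin{align*}
\det\mb{J}(\theta)&=c_pc_q(\theta-1)/3>0,\\
\tr\mb{J}(\theta)&=c_q+\theta-c_p(\theta-1)/3<0.
\end{align*}
Both eigenvalues of $\mb{J}(\theta)$ have negative real parts, so both eigenvalues of $\mb{I}-\eta\mb{J}(\theta)$ have modulus greater than one. They are also eigenvalues of the linearization of step (s2) at the interior point $\mb{u}^*$, which is therefore unstable.

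\emph{Part (c).} Let $\eta<1/c_p$ and $\delta(0)\ne\mb{0}$. For every $\vartheta>0$,
\begin{align*}
\det(\mb{I}-\eta\mb{J}(\vartheta))={}&(1-\eta c_p)(1-\eta c_q)\\
&+\eta\vartheta\big[m(1-\eta c_q)-(1-\eta c_p)\big]>0.
\end{align*}
So $\delta(k)\ne\mb{0}$ for all $k$. Suppose that the iterates converge. By (a), the limit is $\mb{u}^*$, so $\delta(k)\to\mb{0}$ and $\vartheta_k\to\theta$. Choose a norm in which $(\mb{I}-\eta\mb{J}(\theta))^{-1}$ is a strict contraction. In this norm $0<\|\delta(k)\|\le\|\delta(k+1)\|$ for all large $k$, which is a contradiction.

Finally, suppose that the voltages are safe for all large $k$. Then $\ell(k)\le\mb{1}$, and \eqref{coord} gives $\limsup_k|u_j(k)|\le|u_j^*|$ for every $j$. Safety at bus 1 means $\sum_jB_{1j}(|u_j(k)|-|u_j^*|)\ge0$, where all $B_{1j}>0$. Together these force $\mb{u}(k)\to\mb{u}^*$, which we have excluded.
\end{proof}

Thus, with two barriers, correct weights do not ensure safety even in the long run. Part (b) uses only the value and the slope of $\lambda_i$ at the voltage limit. It therefore applies to any smooth barrier with the same value and slope there.

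The same limit appears when the topology is known, if the curvature may differ between buses, as \cite{zhang} allows.

\begin{theorem}
(Known topology) Let $\kappa>1$ and $g>0$. There is a two-line feeder \eqref{linear} with one inverter, an estimate with the correct topology, and bus-dependent barrier parameters, such that Assumptions 1--2 hold and the optimum is an equilibrium of gain $g$. Moreover:

(a) If $g>1/\tau^2$, this equilibrium is unstable for every $\eta>0$.

(b) If $g\ee^g>1/\tau^2$, then $F$ is not monotone on $\mathcal{U}$ in any inner product.
\label{Thm:line}
\end{theorem}

\begin{proof}
Fix $D>\kappa$. Give line $(0,1)$ the resistance--reactance pair $(1+\tau,1-\tau)/2$. Choose line $(1,2)$ so that the pair for the whole path is $D(1-\tau,1+\tau)/2$. Its parameters are positive because $D>\kappa$. The inverter is at bus 2 and controls both powers, with $\mathcal{U}=[-2,0]^2$ and $\mb{Q}=\mb{I}$. The estimate interchanges resistance and reactance on each line. Then $\mb{B}=\diag(1,D)\mb{P}$ and $\hat{\mb{B}}=\diag(1,D)\hat{\mb{P}}$.

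Take $\mb{e}-\bar{\mb{x}}=(1,D)^T$, $\alpha=(1,1/D)^T$ and $\beta=(g,g/D)^T$. The optimum is $-\mb{1}$, with multipliers $\alpha$, and
\begin{align*}
F(\mb{u})=\mb{u}+\hat{\mb{P}}\exp(g\mb{1}+g\mb{P}\mb{u}).
\end{align*}
So $-\mb{1}$ is an equilibrium of gain $g$. At $\mb{u}=-z\mb{1}$, the Jacobian of $F$ has the eigenvector $(1,-1)^T$ with eigenvalue $1-g\tau^2\ee^{g(1-z)}$. Setting $z=1$ proves (a). In case (b), the eigenvalue is negative for small $z>0$. Then $\langle F(\mb{u}')-F(\mb{u}),\mb{u}'-\mb{u}\rangle<0$ in any given inner product, when $\mb{u}'-\mb{u}$ is a sufficiently small nonzero multiple of this eigenvector.
\end{proof}

By part (b), the monotonicity criterion of \cite[Prop.~3]{colombino} cannot cover all instances with $g\ee^g>1/\tau^2$. The next theorem covers all instances with $g<1/\tau^2$. Put
\begin{align}
\nu=\frac{\kappa+1/\kappa}{2}=\frac{1+\tau^2}{1-\tau^2}>1.
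\end{align}

\begin{theorem}
(Global convergence below the limit) Under Assumptions 1--2, suppose that some equilibrium satisfies $G(\mb{u}^*)\le g$, where $\theta:=g\tau^2<1$. Then it is the only equilibrium. Let
\begin{align*}
C=32\nu(\nu+1)\ee^{2g}(1+\kappa^2g^{\nu+1}),\quad 0<\eta\le\frac{1-\theta}{4CQ_{\max}}.
\end{align*}
There is a constant $A$, depending on the instance, such that for all $\mb{u}(0)\in\mathcal{U}$ and $k\ge0$,
\begin{align}
\|\mb{u}(k)-\mb{u}^*\|\le A\Big(1-\frac{1-\theta}{4}\eta Q_{\min}\Big)^{k/(\nu+1)}.
\label{rate}
\end{align}
\label{Thm:conv}
\end{theorem}

\begin{proof}
Let $a=g/(2+2g)<1/2$. For $y\ge-1$, define
\begin{gather*}
h(y)=\frac{y}{1+ay},\qquad \phi(y)=\sgn(y)|h(y)|^\nu,\\
\Phi(y)=\int_0^y\phi(z)\,dz.
\end{gather*}
On this domain $1+ay\ge1/2$ and $0<h'\le4$. So $\Phi$ is nonnegative, convex and twice continuously differentiable, and
\begin{align}
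\frac{|h(y)|^{\nu+1}}{4(\nu+1)}\le\Phi(y)\le y\phi(y).
\label{Phi}
\end{align}
We reduce the theorem to scalar inequalities for $\Phi$, which are proved afterwards in Lemmas \ref{Lem:env}--\ref{Lem:step}.

\emph{Relative coordinates.} The index $i$ ranges over the buses with $\alpha_i>0$. Let $\lambda^*=\lambda(\mb{u}^*)$ and
\begin{align*}
T_{ij}=\lambda_i^*\hat B_{ij}|u_j^*|,\quad T_j=\sum_iT_{ij},\quad \sigma_j=\frac{T_j}{Q_j|u_j^*|^2}.
\end{align*}
By \eqref{equil}, $\sigma_j\ge1$, and $\sigma_j>1$ only if $u_j^*=\underline{u}_j$. For $\mb{u}\in\mathcal{U}$, write $u_j=(1+y_j)u_j^*$, so that $y_j\ge-1$. Our Lyapunov function is
\begin{align}
V(\mb{u})=\sum_j\frac{T_j}{Q_j}\Phi(y_j).
\end{align}

Fix $\mb{u}\in\mathcal{U}$, and let $\tilde{\mb{B}}$ be the average of the Jacobian along the segment from $\mb{u}^*$ to $\mb{u}$. The ratios $\rho_{ij}=\tilde B_{ij}/\hat B_{ij}$ lie in $[1/\kappa,\kappa]$, and
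\begin{align}
x_i(\mb{u}^*)-x_i(\mb{u})=\sum_j\tilde B_{ij}|u_j^*|y_j.
\label{secant}
\end{align}
Let $w_i\ge-1$ be the weighted mean of the $y_j$ defined by
\begin{align}
\sum_jT_{ij}\rho_{ij}(y_j-w_i)=0.
\label{mean}
\end{align}
Then $\lambda_i(\mb{u})=(1+f_i)\lambda_i^*$, where
\begin{align*}
f_i=\ee^{-g_iw_i}-1,\qquad g_i=\beta_i\sum_j\tilde B_{ij}|u_j^*|\in(0,g].
\end{align*}

\emph{Saturation.} Let $t_j=\eta Q_j\le1/2$, $\bar f_j=\sum_iT_{ij}f_i/T_j$ and $z_j=(1-t_j)y_j+t_j\bar f_j\ge-1$. Before projection, step (s2) sends $y_j$ to
\begin{align*}
\tilde y_j=z_j+t_j(\sigma_j-1)(1+\bar f_j)\ge z_j.
\end{align*}
After projection, the value is $y_j^+=\min\{\tilde y_j,\bar y_j\}$, where $\bar y_j=\underline{u}_j/u_j^*-1\ge0$. If $\sigma_j=1$, then $\tilde y_j=z_j$. If $\sigma_j>1$, then $\bar y_j=0$. In both cases $y_j^+$ lies between $0$ and $z_j$. By convexity,
\begin{align}
\Phi(y_j^+)\le\Phi(z_j)\le\sum_i\frac{T_{ij}}{T_j}\Phi\big(y_j+t_j(f_i-y_j)\big).
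\label{jensen}
\end{align}

\emph{Descent.} Let $\mb{u}^+$ be the next iterate and $S=\sum_jT_j\Phi(y_j)$. From \eqref{jensen} and Lemma \ref{Lem:step}, with $C_0=32\nu(\nu+1)\ee^{2g}$,
\begin{align*}
\frac{V(\mb{u}^+)-V(\mb{u})}{\eta}\le{}&-\sum_{i,j}T_{ij}\phi(y_j)(y_j-f_i)\\
&+\eta Q_{\max}C_0\Big(S+g^{\nu+1}\sum_{i,j}T_{ij}\Phi(w_i)\Big).
\end{align*}
Lemma \ref{Lem:mult} provides numbers $\psi_i$ such that the first sum is at least
\begin{align*}
\frac{1-\theta}{2}S+\sum_i\psi_i\sum_jT_{ij}\rho_{ij}(y_j-w_i)=\frac{1-\theta}{2}S,
\end{align*}
where the equality is \eqref{mean}. For the second sum, \eqref{mean} and Jensen's inequality give
\begin{align*}
\sum_{i,j}T_{ij}\Phi(w_i)&\le\kappa\sum_{i,j}T_{ij}\rho_{ij}\Phi(w_i)\\
&\le\kappa\sum_{i,j}T_{ij}\rho_{ij}\Phi(y_j)\le\kappa^2S.
\end{align*}
Since $\eta Q_{\max}C\le(1-\theta)/4$ and $S\ge Q_{\min}V(\mb{u})$, we conclude that
\begin{align*}
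V(\mb{u}^+)\le\Big(1-\frac{1-\theta}{4}\eta Q_{\min}\Big)V(\mb{u}).
\end{align*}
Both $V$ and $1+ay_j$ are bounded on $\mathcal{U}$, and $|y_j|=(1+ay_j)|h(y_j)|$. So \eqref{rate} follows from \eqref{Phi}. Any equilibrium is a constant trajectory and must equal $\mb{u}^*$.
\end{proof}

In the three lemmas, $w\ge-1$, $g'\in(0,g]$ and $f=\ee^{-g'w}-1$. We use the identity
\begin{align}
y-z=(h(y)-h(z))(1+ay)(1+az).
\label{mobius}
\end{align}
The first lemma shows that, in the coordinate $h$, the exponential never amplifies by more than $g$.

\begin{lemma}
$h(w)h(f)\le0$ and $|h(f)|\le g|h(w)|$.
\label{Lem:env}
\end{lemma}

\begin{proof}
The sign claim and the case $w=0$ are clear. Since $|h(f)|$ grows with $g'$, we may take $g'=g$ and $w\ne0$. Using $1/f=-\frac12\coth(gw/2)-\frac12$ and $g(\frac12-a)=a$, we get
\begin{align*}
-\frac{g}{h(f)}=\frac g2\coth\frac{gw}{2}+a=\frac1{h(w)}+\Big(\frac g2\coth\frac{gw}2-\frac1w\Big).
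\end{align*}
Both terms on the right have the sign of $w$. Hence $g/|h(f)|\ge1/|h(w)|$.
\end{proof}

\begin{lemma}
There is $\psi\in\R$ such that, for all $y\ge-1$ and $\rho\in[1/\kappa,\kappa]$,
\begin{align*}
\phi(y)(y-f)\ge\frac{1-\theta}{2}\Phi(y)+\rho\psi\,(y-w).
\end{align*}
\label{Lem:mult}
\end{lemma}

\begin{proof}
We first claim that if $\zeta\chi\le0$ and $|\chi|\le|\zeta|/\tau^2$, then some $\psi_0$ satisfies
\begin{align}
\sgn(\xi)|\xi|^\nu(\xi-\chi)\ge\rho\psi_0\,(\xi-\zeta)
\label{key}
\end{align}
for all $\xi\in\R$ and $\rho\in[1/\kappa,\kappa]$. If $\chi=0$, take $\psi_0=0$. Otherwise, multiplying $\xi,\zeta,\chi$ by a common nonzero number only rescales $\psi_0$, so we may assume $\chi=-1/\tau$ and $\zeta\ge\tau$. Take $\psi_0=1/\tau$. The right side decreases in $\zeta$, so it suffices to show
\begin{align}
\sgn(\xi)|\xi|^\nu(1+\tau\xi)\ge\rho\,(\xi-\tau).
\label{key2}
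\end{align}
The definitions of $\tau$ and $\nu$ give
\begin{align}
\nu+\tau(\nu+1)=\kappa,\qquad \nu-\tau(\nu+1)=1/\kappa.
\label{ident}
\end{align}

For $\xi\ge0$, the left side of \eqref{key2} is nonnegative and convex. At $\xi=1$ it has value $1+\tau=\kappa(1-\tau)$ and slope $\kappa$. It is therefore at least $\max\{0,\kappa(\xi-\tau)\}\ge\rho(\xi-\tau)$.

For $\xi=-s<0$, the weights $\tau$, $1/\kappa$ and $\tau/\kappa$ sum to one. The weighted AM--GM inequality and \eqref{ident} give
\begin{align*}
\tau s^{\nu+1}+\frac{s}{\kappa}+\frac{\tau}{\kappa}\ge s^{\tau(\nu+1)+1/\kappa}=s^\nu.
\end{align*}
So $s^\nu(1-\tau s)\le(s+\tau)/\kappa\le\rho(s+\tau)$, which is \eqref{key2}. This proves the claim.

By Lemma \ref{Lem:env}, the claim applies to $\zeta=h(w)$ and $\chi=h(f)/\theta$. Setting $\xi=h(y)$ and multiplying \eqref{key} by $\theta$, we find
\begin{align*}
\phi(y)(h(y)-h(f))\ge{}&(1-\theta)\phi(y)h(y)\\
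&+\rho\theta\psi_0\,(h(y)-h(w)).
\end{align*}
Multiply by $(1+ay)(1+af)$ and use \eqref{mobius}. With $\psi=\theta\psi_0(1+af)/(1+aw)$, which does not depend on $y$ or $\rho$, this becomes
\begin{align*}
\phi(y)(y-f)\ge(1-\theta)(1+af)\,y\phi(y)+\rho\psi\,(y-w).
\end{align*}
The lemma follows from $1+af\ge1/2$ and \eqref{Phi}.
\end{proof}

\begin{lemma}
For $y\ge-1$ and $0\le t\le1/2$,
\begin{align*}
\Phi(y+t(f-y))\le{}&\Phi(y)-t\phi(y)(y-f)\\
&+t^2C_0\big(\Phi(y)+g^{\nu+1}\Phi(w)\big).
\end{align*}
\label{Lem:step}
\end{lemma}

\begin{proof}
The Taylor remainder is
\begin{align*}
\frac{t^2}{2}\,\nu|h(z)|^{\nu-1}\frac{(f-y)^2}{(1+az)^2}
\end{align*}
for some $z=(1-s)y+sf$ with $0\le s\le t$. Let $M=\max\{|h(y)|,|h(f)|\}$. Then $|h(z)|\le M$ and $1+az\ge(1+ay)/2$. Since $1+af\le\ee^g$, identity \eqref{mobius} gives $|f-y|\le2M\ee^g(1+ay)$. So the remainder is at most $8\nu\ee^{2g}t^2M^{\nu+1}$. By Lemma \ref{Lem:env} and \eqref{Phi}, $M^{\nu+1}\le4(\nu+1)(\Phi(y)+g^{\nu+1}\Phi(w))$.
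\end{proof}

The gain involves the unknown equilibrium, but it can be bounded from the data of the controller. This yields a safety guarantee in which convergence is proved rather than assumed. The idea of inflating the weights to absorb the model error comes from \cite{zhang}.

\begin{theorem}
(Safe tuning) Under Assumptions 1--2, let $g<1/\tau^2$ and suppose that, for all $i\in N$,
\begin{gather}
\kappa\beta_i\,\hat{\mb{b}}_i^T|\underline{\mb{u}}|\le g,\label{tune1}\\
\sum_j\hat B_{ij}\min\{|\underline{u}_j|,\ \alpha_i\hat B_{ij}/Q_j\}\ge\kappa(e_i-\bar x_i).\label{tune2}
\end{gather}
With the step-size of Theorem \ref{Thm:conv}, Algorithm \ref{alg} converges from every initial action to the same point $\mb{u}^*$, and $\mb{x}(\mb{u}^*)\le\bar{\mb{x}}$. If $\mb{u}^\circ$ solves \eqref{opt}, then
\begin{align}
c(\mb{u}^*)\le\nu^2c(\mb{u}^\circ)+\nu\sum_i\alpha_i/\beta_i.
\label{cost}
\end{align}
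\label{Thm:safe}
\end{theorem}

\begin{proof}
By \eqref{tune1}, every equilibrium has gain at most $g$, so Theorem \ref{Thm:conv} applies. Suppose $x_i(\mb{u}^*)>\bar x_i$ for some $i\in N$. Then $\lambda_i^*\ge\alpha_i$, and \eqref{equil} and \eqref{tune2} give $\hat{\mb{b}}_i^T|\mb{u}^*|\ge\kappa(e_i-\bar x_i)$. By Assumption 2, $x_i(\mb{u}^*)\le e_i-\hat{\mb{b}}_i^T|\mb{u}^*|/\kappa\le\bar x_i$, a contradiction.

For \eqref{cost}, we use the notation of the proof of Theorem \ref{Thm:conv} with $\mb{u}=\mb{u}^\circ$. Let $\bar\rho_j=\sum_iT_{ij}\rho_{ij}/T_j\in[1/\kappa,\kappa]$. Using $z\ee^{-z}\le1$, then the feasibility of $\mb{u}^\circ$ and \eqref{secant}, we have
\begin{align*}
-\sum_i\frac{\alpha_i}{\beta_i}&\le\sum_i\lambda_i^*(x_i(\mb{u}^*)-\bar x_i)\\
&\le\sum_jT_j\bar\rho_jy_j\le\sum_jQ_j|u_j^*|^2\bar\rho_jy_j.
\end{align*}
The last step holds because $\sigma_j>1$ implies $y_j\le0$. For $\rho\in[1/\kappa,\kappa]$ we have $\rho^2-2\nu\rho+1\le0$, as in the usual proof of Kantorovich's inequality. Hence
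\begin{align*}
\rho y\le\frac\nu2(1+y)^2+\frac{\rho^2}{2\nu}-\rho\le\frac\nu2(1+y)^2-\frac1{2\nu}.
\end{align*}
Thus $-\sum_i\alpha_i/\beta_i\le\nu c(\mb{u}^\circ)-c(\mb{u}^*)/\nu$, which is \eqref{cost}.
\end{proof}

Weights satisfying \eqref{tune2} exist whenever the full action $\underline{\mb{u}}$ is safe for the pessimistic model $\hat{\mb{B}}/\kappa$. Take $g=1/(2\tau^2)$ and equality in \eqref{tune1}. For a fixed network and bounded weights, \eqref{cost} then gives an optimality gap of $O((\kappa-1)^2)$ as $\kappa\to1$.

\section{Numerical evaluation}
\label{Sec:num}

The numbers below come from the closed forms of Section \ref{Sec:theory}, not from simulation.

\subsection{Size of the limit}

Suppose that $|\hat B_{ij}-B_{ij}|\le\epsilon B_{ij}$ with $0<\epsilon<1$. A common factor in $\hat{\mb{B}}$ can be moved into $\alpha$ without changing the iteration or the gain. This error model is therefore equivalent to Assumption 2 with $\kappa^2=(1+\epsilon)/(1-\epsilon)$, and its limit is
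\begin{align}
\frac1{\tau^2}=\frac{(1+\sqrt{1-\epsilon^2})^2}{\epsilon^2}.
\end{align}
Table \ref{table} compares it with the gain beyond which monotonicity fails in Theorem \ref{Thm:line}(b).

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Entrywise error $\epsilon$ & 5\% & 10\% & 20\% & 50\% & 80\%\\
\midrule
Exact limit $1/\tau^2$ & 1598 & 398 & 98.0 & 13.9 & 4.00\\
Root of $g\ee^g=1/\tau^2$ & 5.65 & 4.49 & 3.37 & 1.96 & 1.20\\
\bottomrule
\end{tabular}
\caption{The worst-case gain limit, and an upper bound on the worst-case gain that monotonicity on $\mathcal{U}$ can certify.}
\label{table}
\end{table}

For scale, the experiment in \cite{zhang} uses $\beta_i=200$ and lowers the highest voltage from $12.77$\,kV to $12.59$\,kV on a $12$\,kV base. Read in per unit, these values correspond to a gain of about $3$. A gain of $3$ is below the limit for every $\epsilon<\sqrt3/2\approx0.87$.

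\subsection{The oscillating feeder}

At twice the limit we have $\theta=2$, and we may take $m=12$, $c_p=18$ and $c_q=3$ for every $\kappa$. The feeder has $27$ non-slack buses, and $\mb{J}(\theta)$ has trace $-1$ and determinant $18$. Our construction needs more leaves as the gain approaches the limit.

The same feeder shows why we measure errors entrywise. Lengthening the leaf lines changes neither the iteration nor $\mb{B}-\hat{\mb{B}}$, but it makes $\|\mb{B}\|$ arbitrarily large. Given any $g>1$, we can first choose $\kappa$ with $g\tau^2>1$ and then lengthen these lines. Oscillation thus occurs at every gain above $1$ with an arbitrarily small value of $\|\mb{B}-\hat{\mb{B}}\|/\|\mb{B}\|$, which is the error measure reported in \cite{zhang}. Conversely, $\tau<1$ for every $\kappa$. Under \eqref{linear}, Theorem \ref{Thm:conv} therefore covers gains up to $1$ for every positive estimate.

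\section{Conclusion}
\label{Sec:conclu}

We found the worst-case curvature limit of exponential barrier feedback with fixed weights, diagonal quadratic costs, nonpositive actions and entrywise model errors. If the gain is below $((\kappa+1)/(\kappa-1))^2$, small step-sizes give global exponential convergence on every network. For each larger gain, there is a radial feeder on which two optimally weighted barriers fail to converge and repeatedly violate the voltage limit.

We have not treated a gain exactly at the limit, and our safety guarantee concerns the limit point rather than the intermediate iterates. The step-size bound is exponentially small in the gain, and we do not claim that it is sharp. The exact limit for a known topology with one common curvature also remains open.

\end{document}
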